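# Preference Elicitation for Nearly Structured Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliciting an arbitrary ranking of $m$ candidates takes $\Theta(m\log m)$ comparisons, whereas $O(m)$ per voter suffice for large single peaked or single crossing electorates. We study how much of this saving survives when every one of the $n$ voters may deviate from the structure.

Let $\mathcal D$ be any proper domain defined by forbidden configurations on at most $k$ candidates, and let $s_{\mathcal D}(m)$ be the largest number of distinct votes in a profile of $\mathcal D$. We define a distance $\Delta$ from a profile to $\mathcal D$ which charges each candidate in each vote logarithmically for how far it is out of place. For fixed $k$, we give a deterministic polynomial time algorithm that sees the voters sequentially, knows only $k$, and elicits every profile exactly with
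$$n\log s_{\mathcal D}(m)+O(mn+\Delta+m^k\log m)$$
queries. For $n\ge m^{k-1}\log m$ and $1\le\Delta\le mn\log m$, this is worst-case optimal among deterministic algorithms, up to a factor depending on $k$.

For $n\ge m^2\log m$, we obtain tight bounds for profiles that are nearly single crossing, single peaked, group separable or value restricted, under voter deletion, candidate deletion, swaps and width. We also treat domains with infinitely many forbidden configurations, at the price of a slightly superpolynomial additive term. Finally, we classify all hereditary domains by their noise-free cost per voter as $n\to\infty$.

## 1 Introduction

A voting rule can aggregate only the preferences that have been collected, and collecting them is expensive when there are many candidates. A standard measure of this expense is the number of comparison queries, each of which asks one voter to choose between two candidates.

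Domain restrictions reduce this number. Conitzer [Con09] elicits single peaked votes with $O(m)$ queries each once one vote is known. Dey and Misra [DM16] elicit a single crossing profile with $O(mn+m^3\log m)$ queries, even when the single crossing order is unknown. Their algorithm stores the votes seen so far and sorts a new vote from scratch only when it matches none of them.

Real electorates are at best close to such domains. Suppose every voter starts from a vote in a single crossing profile and makes $m$ swaps of adjacent candidates. This adds only $O(m)$ bits to each vote. Yet every vote may now be new, and some $\lfloor\sqrt m\rfloor$ candidates may appear in all possible orders, so no fixed configuration is forbidden any longer. Sorting each unexpected vote costs $\Theta(m\log m)$ queries per voter. So does repairing each misplaced candidate by binary search.

We show that $O(m)$ queries per voter still suffice in a large electorate. More generally, the cost of the structure and the cost of the deviations add up, and one efficient algorithm attains their sum without being told either. Table 1 shows what this means for the classical domains.

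| Notion of closeness | Query complexity |
|---|---|
| Deleting $q\ge1$ voters | $\Theta(mn+qm\log m)$ |
| Deleting $z\ge1$ candidates, globally or separately in each vote | $\Theta(mn+zn\log m)$ |
| $S$ adjacent swaps in total, $1\le S\le n\binom m2$ | $\Theta\big(mn\log(2+\frac S{mn})\big)$ |
| Width $w$, $2\le w\le m$, with unknown clusters | $\Theta(mn\log w)$ |

*Table 1: Deterministic query complexity for profiles close to the single crossing, single peaked, group separable or value restricted domain, when $n\ge m^2\log m$ (Corollary 1).*

### 1.1 Related Work

The closest work is [DM16]. The abstract of its arXiv version names width, voter deletion and candidate deletion as notions of closeness. Its text treats width, with an algorithm that uses the partition into clusters. Dey [Dey16] extends the noise-free bound to weakly single crossing profiles on trees. Conitzer [Con09] discusses slight deviations from single peakedness. See [ELP22, Section 8.3] for a survey.

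Distances to structured domains are studied in [CGS13, FHH14, EL14, BCW16, ELP17, FJK+26]. Many are NP-hard to compute, which rules out simply finding the nearest structured profile.

Lackner and Lackner [LL17] relate domains that forbid a two-voter configuration to pattern avoiding permutations. Opler [Opl24] sorts such permutations in linear time. This route does not apply to the single crossing domain, which contains every two-voter profile.

Fredman [Fre76] sorts any known family $\Gamma$ of rankings with $\log|\Gamma|+2m$ comparisons, given unlimited computation. His method, combined with a counting argument such as our Lemma 5, gives a bound of our form in exponential time. The main difficulty is to reach it in polynomial time. Like Opler, we use Fredman's method only on tiny subproblems.

Logarithmic displacement costs appear in sorting with predictions [BC23], where the reference ranking is part of the input. Here each voter has a different reference ranking, and none is ever observed. Self-improving sorters [ACC+11] also learn from earlier inputs, under independence assumptions that we do not make.

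### 1.2 Contributions

Our main result is the upper bound stated in the abstract (Theorem 1), together with the matching lower bound (Theorem 3). Theorem 2 covers every proper hereditary domain, with an additive term $m^{\log\log m}$. Theorem 4 shows that the number of voters needed for optimality has the right exponent up to an additive one. Theorem 5 shows that, without noise, the limiting cost per voter in any hereditary domain is bounded, logarithmic, nearly linear or $\Theta(m\log m)$.

The constants and the exponent of the running time depend on $k$ and are large. We make no claim of practicality.

## 2 Preliminaries

Let $\mathcal C$ be a set of $m\ge2$ candidates. A profile $\mathcal P=(\pi_1,\dots,\pi_n)$ is a tuple of rankings of $\mathcal C$. We write $\mathrm{pos}_\pi(x)$ for the position of $x$ in $\pi$, and $\pi(X)$ for the restriction of $\pi$ to $X$. For a set $\Gamma$ of rankings, $\Gamma(X)=\{\pi(X):\pi\in\Gamma\}$. Logarithms have base 2. Hidden constants may depend on a fixed integer $k\ge2$.

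**Domains.** A *(hereditary) domain* $\mathcal D$ is a class whose members are nonempty sets of rankings of a common finite set. It contains all singletons, and it is closed under renaming candidates, deleting candidates and taking nonempty subsets. A profile belongs to $\mathcal D$ if its set of distinct votes does. Let $s_{\mathcal D}(m)$ be the largest size of a member on $m$ candidates, and put
$$\beta_{\mathcal D}(m)=\max_{1\le g\le m}\frac{\log s_{\mathcal D}(g)}g .$$

A domain is *proper* if some nonempty set of rankings is not in it. It is *$k$-local* if $\Gamma\in\mathcal D$ whenever $\Gamma(K)\in\mathcal D$ for all $|K|\le k$. Equivalently, it is defined by forbidden configurations on at most $k$ candidates. There are finitely many $k$-local domains. The four domains of Table 1 are local [BH11, BCW13].

Let $\mathcal U_k$ consist of the sets of rankings in which no $k$ candidates appear in all $k!$ orders. It is proper and $k$-local, and it contains every proper $k$-local domain. Every proper domain lies in some $\mathcal U_k$, and those of Table 1 lie in $\mathcal U_3$. We use the following bounds, where $\alpha$ is the inverse Ackermann function.

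**Fact 1** ([Raz00, CK12]). *We have $\log s_{\mathcal U_3}(m)=O(m)$ and $\log s_{\mathcal U_4}(m)=\Theta(m\log\alpha(m))$. For every fixed $k$, $\log s_{\mathcal U_k}(m)=O(m\,\alpha(m)^{k})$.*

**Distance to a Domain.** We allow each candidate its own radius of error.

**Definition 1.** A function $\rho:\mathcal C\to\{0,\dots,m\}$ *explains* a ranking $\pi$ by a ranking $\sigma$ if
$$|\mathrm{pos}_\pi(x)-\mathrm{pos}_\pi(y)|\le\rho(x)+\rho(y)$$
for all pairs $x,y$ that $\pi$ and $\sigma$ order differently. The *blur distance* $\Delta_{\mathcal D}(\mathcal P)$ is the minimum of $\sum_t\sum_x\log(1+\rho_t(x))$ over all profiles $(\sigma_t)$ in $\mathcal D$ and all functions $\rho_t$ explaining $\pi_t$ by $\sigma_t$.

**Problem Formulation.** A query asks one voter which of two candidates she prefers. An elicitation algorithm must output $\mathcal P$ exactly. All algorithms in this paper are deterministic.

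**Model of Input.** We use the models of [DM16]. Under *sequential access*, voters arrive in an arbitrary order and cannot be queried after the next voter arrives. Under *random access*, queries can be interleaved freely. Our upper bounds hold in the first model and our lower bounds in the second.

For any $i$, a voter's $i$th best among $N$ candidates, and the set of candidates above it, can be found with $O(N)$ queries [BFP+73]. We also need a weighted form of Fredman's argument.

**Lemma 1** (after [Fre76]). *Let $q$ assign positive weights of total at most 1 to the rankings of a set $B$. Then $\pi(B)$ can be elicited with $\log(1/q(\pi(B)))+2|B|$ queries, in time polynomial in the size of the table $q$.*

*Proof.* Normalize $q$, which only increases the weights, and insert the candidates one at a time. The order found so far induces a conditional distribution on the gap containing the next candidate. A Gilbert–Moore search tree [GM59] finds a gap of probability $p$ with at most $\log(1/p)+2$ queries. The conditional probabilities multiply to $q(\pi(B))$. ∎

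## 3 Results

We handle deviations of different magnitudes separately. Let $R_j=2^{2^j}$, and let $J$ be the least index with $R_J\ge m$. The *scales* are $j=0,\dots,J-1$. Note that $\sum_{j<J}2^j\le2\log m$.

A set of candidates is *$j$-spread* in $\pi$ if any two of its members are at least $R_j$ positions apart. For a sequence $Z=(Z_j)_{j<J}$ of candidate sets, put
$$\|Z\|_X=\sum_{j<J}2^j\,|Z_j\cap X|,\qquad \|Z\|=\|Z\|_{\mathcal C}.$$
The set $Z_j$ will contain the candidates that misbehave at scale $j$. Each of them will cost $O(2^j)$ queries.

### 3.1 Results: Splitting a Vote into Small Buckets

We begin with a prediction problem. Each item $x$ of a known set $X$ of size $N\ge2$ has a hidden label $f(x)$. We are given a set $L$ of $\ell$ labels, which need not contain all values of $f$. We are also given a labelling $\varphi_K\in L^K$ of every $k$-set $K\subseteq X$. Call $K$ *bad* if $f$ agrees with $\varphi_K$ on all of $K$.

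Items arrive in any order, each at most once. For each item $x$, a *learner* names a label in $L$ that it believes is **not** $f(x)$. If it names $f(x)$, the error may be *reported* to it. It receives no other feedback.

This is a case of online list learning [MSTY23]. Our learner combines a halving rule with weighted majority over hypotheses that split on errors, as in [LW94, AL99].

**Lemma 2.** *Let $M=\ell k^2\lceil\log N\rceil$. There is a learner such that, for every $W\subseteq X$ meeting all bad sets, the number of reports is at most $6\ell(M+z)$, where $z$ is the number of reported items in $W$. It runs in polynomial time for fixed $k$ and $\ell$.*

*Proof.* We first define a predictor $h_S$ for every set $S$ of items with known labels.

Call a set $T\subseteq X\setminus S$ with $|T|\le k$ *blocked* if there is a $k$-set $K$ with $T\subseteq K\subseteq T\cup S$ on which $\varphi_K$ agrees with $f$ outside $T$. All $k$-subsets of $X\setminus S$ are blocked. The empty set is blocked exactly when $S$ contains a bad set, and in that case $h_S$ is arbitrary.

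Otherwise, let $i\le k-1$ be the largest size of an unblocked set. Given $y\notin S$, consider each unblocked $i$-set $T$ not containing $y$. The set $T\cup\{y\}$ is blocked by some $K$, and $T$ votes for $\varphi_K(y)$. Let $h_S(y)$ be a label with the most votes.

Suppose $h_S(y)=f(y)$ and we add $y$ to $S$. The sets containing $y$ disappear, those that voted for $f(y)$ become blocked, and no set becomes unblocked. So the number of unblocked $i$-sets is multiplied by at most $1-1/\ell$. This can happen at most $\ell i\ln N+1$ times for each $i$. Hence, starting from $S=\emptyset$ and adding only items on which $h_S$ errs, we can add at most $M$ items without $S$ containing a bad set.

The learner works in epochs of $6\ell M$ reports. It keeps a pool of weighted sets, which at the start of each epoch holds only $\emptyset$, with weight 1. It names the weighted plurality of the labels $h_S(y)$. On a report for $y$, each $S$ that voted for the named label is replaced by $S$ and $S\cup\{y\}$, each with a quarter of its weight. After $t$ reports in an epoch, the total weight is at most $(1-\frac1{2\ell})^t$.

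Follow the member of the pool that, whenever it is split, takes $y$ exactly if $y\notin W$. It never contains a bad set. So it is split at most $M+z'$ times, where $z'$ counts the reported items of this epoch in $W$. Therefore
$$4^{-(M+z')}\le e^{-t/(2\ell)},\qquad\text{and so}\qquad t\le3\ell(M+z').$$
A complete epoch thus has $z'\ge M$, and hence at most $6\ell z'$ reports. The last epoch has at most $6\ell M$ reports. The pool never has more than $2^{6\ell M}$ members, which is polynomial in $N$. ∎

We next use learners to shortlist a constant number of places for each candidate at each scale. We test the shortlists from fine to coarse, so that a small deviation is found cheaply. The count of learners below is related to the stabbing of interval chains in [AKN+08].

Put $b(N)=\max\{4,\log^{8k}N\}$.

**Lemma 3.** *Suppose we are given a ranking $F_j(K)$ of every $k$-set $K\subseteq\mathcal C$ for every scale $j$. Let $\pi$ be a vote. Let $Z$ be any sequence, unknown to the algorithm, such that $Z_j$ meets every $j$-spread $K$ with $\pi(K)=F_j(K)$. Then for any $X\subseteq\mathcal C$ of size $N$, we can partition $\pi(X)$ into consecutive buckets of size at most $b(N)$, in known order, with $O(N+\|Z\|_X)$ queries and in polynomial time.*

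*Proof.* Assume $N\ge2$. Let $j_0$ be least with $R_{j_0}\ge\log^{2k}N$, so that $R_{j_0+1}\le b(N)$. Let $j_1\ge j_0$ be least with $R_{j_1+1}>N$. If $j_1=j_0$, one bucket suffices. Every $j$ with $j_0\le j<j_1$ is a scale.

*Cells.* We insert the candidates of $X$ one at a time. At each level $j\in[j_0,j_1]$, some inserted candidates are *pivots*. Cutting $\pi(X)$ just below each pivot gives the level-$j$ *cells*. Initially there are no pivots. The pivots of a level will also be pivots of all lower levels. We always know the order of the pivots and the cells of all inserted candidates.

When a level-$j$ cell reaches $R_{j+1}=R_j^2$ inserted candidates, we split it, treating lower levels first. At level $j_0$ we find the median of these candidates and make it a pivot. At a higher level we promote the level-$(j-1)$ pivot nearest to the middle, which needs no query. Both parts keep at least $(R_j^2-R_j)/2\ge R_j^2/4$ inserted candidates.

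So the final number $r_j$ of cells at a level $j<j_1$ is at most $4N/R_j^2$, and all splits together cost $O(N)$ queries. Level $j_1$ always has one cell. The final level-$j_0$ cells are the buckets.

*Rulers.* A level-$j$ *ruler* is a set of $k-1$ level-$j$ pivots. It cuts $\pi(X)$ into segments $1,\dots,k$. Each ruler has its own learner from Lemma 2. Its hidden label $f(x)$ is the segment of $x$, and $\varphi_K$ gives label $i$ to the $i$th candidate of $F_j(K)$. Let $d=2^{2k-2}$.

> **Algorithm 1: Insert($x$)**
>
> 1. For $j=j_0,\dots,j_1$:
>    - (a) Every level-$j$ learner names a segment for $x$. Strike out all level-$j$ cells in named segments.
>    - (b) While at least $d$ cells survive, *expand*: choose $d$ survivors, create a ruler from every $k-1$ of the pivots at their lower ends, and let the new learners strike out cells too.
>    - (c) Compare $x$ with the pivots bounding each survivor. If $x$ lies in a survivor, leave the loop.
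> 2. If $j>j_0$, find the level-$j_0$ cell of $x$ by binary search inside the cell just found. Report $x$ to one level-$(j-1)$ learner that struck out its cell.
> 3. Record $x$ in its cells and split full cells.

Each expansion creates a ruler with a survivor in every segment. It therefore strikes out a survivor, and step (b) terminates.

*Number of rulers.* Fix $j<j_1$ and let $h=\lceil\log r_j\rceil$. Place the final level-$j$ cells, in order, on the leaves of a complete binary tree of height $h$. Represent any earlier cell by the lowest final cell inside it. Each expansion then gives a set $A$ of $d$ leaves.

Let $v_1$ be the lowest common ancestor of $A$. Keep the part of $A$ below a child of $v_1$ holding at least half of it, and let $v_2$ be the lowest common ancestor of that part. Continue until $v_{2k-2}$. All these nodes are internal, because $d=2^{2k-2}$. They lie on one root-to-leaf path, so there are at most $2r_jh^{2k-3}$ possible sequences.

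The sequence determines $2k-1$ disjoint intervals of leaves, each meeting $A$. They lie below the two children of $v_{2k-2}$ and below the unused child of each earlier $v_i$. Call them $I_1,\dots,I_{2k-1}$, from best to worst.

Suppose two expansions had the same sequence. The earlier one created a ruler from its cells represented in $I_2,I_4,\dots,I_{2k-2}$. The later one chose survivors represented in $I_1,I_3,\dots,I_{2k-1}$. These survivors lie in all $k$ segments of that ruler, although its learner had struck out one segment. This is a contradiction. Hence level $j$ has $O(r_j\log^{2k-3}N)$ rulers.

*Number of reports.* Let $W_j$ consist of $Z_j\cap X$ and all candidates of $X$ fewer than $R_j$ positions in $\pi$ from a final level-$j$ pivot. Then $|W_j|\le|Z_j\cap X|+2R_jr_j$.

If $K$ is bad for a level-$j$ ruler, then $\pi(K)=F_j(K)$ and the members of $K$ lie in different segments. Either one of them is fewer than $R_j$ positions from a pivot, or $K$ is $j$-spread and meets $Z_j$. In both cases $K$ meets $W_j$.

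Each candidate is reported at most once in total. By Lemma 2, the number of level-$j$ reports is therefore
$$e_j=O\big(r_j\log^{2k-2}N+|W_j|\big)=O\big(N/R_j+|Z_j\cap X|\big).$$

*Number of queries.* A candidate found at level $j_0$ costs at most $2d$ queries. A candidate found at level $j+1$ costs $O(j+1)$ queries for the tests and $O(\log R_{j+2})=O(2^j)$ for the search, and it causes one level-$j$ report. Since $\sum_j2^j/R_j$ converges, the total is $O(N+\sum_j2^je_j)=O(N+\|Z\|_X)$. ∎

### 3.2 Results: Unknown Structure and Unknown Noise

We now learn the rankings $F_j(K)$ from the noisy votes themselves. We keep separate guesses for each scale, so that frequent small deviations cannot spoil the guesses used at large scales.

For every proper $k$-local domain $\mathcal E$, every scale $j$ and every $k$-set $K$, we store a table entry $T^{\mathcal E}_j(K)$. It is a member of $\mathcal E$ on the candidate set $K$. There are at most $2^{k!}$ such members. We arrange them in a cycle and start anywhere.

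A *violation* by a vote $\pi$ is a $j$-spread $k$-set $K$ with $\pi(K)\notin T^{\mathcal E}_j(K)$. After eliciting $\pi_t$, we do the following for each $\mathcal E$ and $j$. We choose a maximal family of disjoint violations, and advance each of their entries one step along its cycle. Let $Z^{\mathcal E}_{t,j}$ be the union of this family, and write $Z^{\mathcal E}_t=(Z^{\mathcal E}_{t,j})_j$. By maximality, $Z^{\mathcal E}_{t,j}$ meets every violation by $\pi_t$ of the table that was in force when voter $t$ arrived.

**Lemma 4.** *For every proper $k$-local $\mathcal E$, we have $\sum_t\|Z^{\mathcal E}_t\|=O(\Delta_{\mathcal E}(\mathcal P)+m^k\log m)$.*

*Proof.* Let $(\sigma_t,\rho_t)_t$ attain $\Delta_{\mathcal E}(\mathcal P)$. Put $\Gamma=\{\sigma_1,\dots,\sigma_n\}$ and $N_{t,j}=\{x:\rho_t(x)\ge R_j/2\}$. By Definition 1,
$$\pi_t(Y)=\sigma_t(Y)\quad\text{for every $j$-spread set $Y$ disjoint from $N_{t,j}$.}\tag{1}$$
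If $\rho_t(x)\ge1$, the values $2^j$ with $x\in N_{t,j}$ sum to at most $2\log(2\rho_t(x))\le4\log(1+\rho_t(x))$. If $\rho_t(x)=0$, there are none. So, with $N_t=(N_{t,j})_j$,
$$\sum_t\|N_t\|\le4\Delta_{\mathcal E}(\mathcal P).\tag{2}$$

Call an advance of $T_j^{\mathcal E}(K)$ *harmful* if it starts from the value $\Gamma(K)$. Among any $2^{k!}$ consecutive advances of an entry, at least one is harmful. By (1), a harmful advance caused by voter $t$ requires $K$ to meet $N_{t,j}$. The advanced sets are disjoint, so this voter causes at most $|N_{t,j}|$ harmful advances at scale $j$. Thus
$$\sum_t|Z^{\mathcal E}_{t,j}|\le k2^{k!}\Big(\tbinom mk+\sum_t|N_{t,j}|\Big).$$
Multiply by $2^j$, sum over the scales, and apply (2). ∎

Statements (1) and (2) hold for every domain, local or not.

Inside a tiny bucket we will apply Lemma 1. The next lemma supplies the weights. The idea is that a blurred ranking is an interleaving of a few exactly structured ones.

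**Lemma 5.** *Let $B\subseteq\mathcal C$ and $\beta\ge0$. For every scale $j$ and every $Y\subseteq B$, let $A_j(Y)$ be a set of at most $2^{\beta|Y|}$ rankings of $Y$. There are positive weights $q_B$ on the rankings of $B$, of total at most 1 and depending only on these sets, with the following property. If a vote $\pi$ and a sequence $Z$ satisfy $\pi(Y)\in A_j(Y)$ for all scales $j$ and all $j$-spread $Y\subseteq B\setminus Z_j$, then*
$$\log\frac1{q_B(\pi(B))}\le(\beta+4)|B|+8\|Z\|_B .$$

*Proof.* A *description* of a ranking of $B$ assigns a level $\lambda(x)\in\{0,\dots,J\}$ to each candidate and has four fields.

1. The level of each candidate, in unary.
2. The level of the occupant of each position, in unary.
3. For each candidate of level $j$, its rank among the level-$j$ candidates modulo $R_j$, in $2^j$ bits. Candidates with equal level and residue form a *class*.
4. For each nonempty class $Y$ of level $j<J$, the index of its ranking in $A_j(Y)$, in $\lceil\log|A_j(Y)|\rceil$ bits. The description is valid only if these rankings do lie in the sets $A_j(Y)$.

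Nonempty classes of level $J$ are singletons, so every ranking has a valid description. Fields 1, 3 and 4 determine the ranking of each level, and field 2 determines how the levels interleave. The descriptions form a prefix-free code. Give each ranking weight $2^{-u}$, where $u$ is the length of its shortest valid description. The weights total at most 1 by Kraft's inequality.

Given $\pi$ and $Z$, let $\lambda(x)$ be the least scale $j$ with $x\notin Z_j$, or $J$ if there is none. A class of level $j<J$ is $j$-spread and avoids $Z_j$, so this description is valid. Its length is at most
$$\sum_{x\in B}\big(\beta+2\lambda(x)+3+2^{\lambda(x)}\big)\le\beta|B|+4\sum_{x\in B}2^{\lambda(x)}.$$
If $\lambda(x)>0$, then $x\in Z_{\lambda(x)-1}$. So the last sum is at most $|B|+2\|Z\|_B$. ∎

To add up these costs over the buckets, we need to know that a local domain is not much richer on few candidates than on many.

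**Lemma 6.** *If $\mathcal D$ is proper and $k$-local, then $m\beta_{\mathcal D}(m)\le\log s_{\mathcal D}(m)+O(m)$.*

*Proof.* Let $\Gamma\in\mathcal D$ be a set of rankings of $g\le m$ candidates. We show that $\frac1g\log|\Gamma|\le\frac1m\log s_{\mathcal D}(m)+O(1)$. We may assume that $g$ exceeds a large constant. Put $a=\lceil b(b(b(g)))\rceil$. Then $a\log a=o(\log\log g)$, so $2^{a!}=g^{o(1)}$.

For each $k$-set $K$, choose a ranking outside $\Gamma(K)$ and use it as $F_j(K)$ at all scales. Three rounds of Lemma 3, with every $Z_j$ empty, split any member of $\Gamma$ into buckets of size at most $a$ using $O(g)$ queries. With one selection per boundary, $O(g)$ more queries cut it into $r=\lfloor g/a\rfloor$ consecutive blocks of size exactly $a$ and a smaller remainder.

So only $2^{O(g)}$ such ordered partitions occur. Some $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\ge2^{-O(g)}|\Gamma|$ therefore has a common partition and a common ranking of the remainder. Identify each block with $\{1,\dots,a\}$. Then $\Gamma'$ is a set of words of length $r$ over the alphabet $\Sigma$ of rankings of $\{1,\dots,a\}$.

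For nonempty $L\subseteq\Sigma$, let $L^{(t)}$ consist of the rankings of $t$ blocks in a fixed order, with each block ranked by an arbitrary member of $L$. Choose $L_0$ of maximum size $\ell$ subject to $L_0^{(k)}\in\mathcal D$. Any $k$ candidates touch at most $k$ blocks, so locality gives $L_0^{(t)}\in\mathcal D$ for all $t$. Restricting to the first $m$ candidates shows that
$$s_{\mathcal D}(m)\ge\ell^{\lfloor m/a\rfloor}.\tag{3}$$

If $|L|=\ell+1$, then on every $k$ blocks some word of $L^k$ is missing from the projection of $\Gamma'$. Otherwise $L^{(k)}$ would lie in $\mathcal D$. For each such $L$, run a learner from Lemma 2 on the blocks, with the missing words as the labellings $\varphi_K$.

Read a word of $\Gamma'$ from left to right and report all errors. There are no bad sets, so there are at most $2^{a!}\cdot O((a!)^2\log g)=g^{o(1)}$ errors. At each position at most $\ell$ letters are named by no learner, since every set of $\ell+1$ letters has its own learner.

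The word is determined by the positions with errors, the letters there, and one of at most $\ell$ choices at each other position. Hence $\log|\Gamma|\le(g/a)\log\ell+O(g)$. By (3), $(m/a)\log\ell\le\log s_{\mathcal D}(m)+\log a!$. Since $\log a!\le m$, the claim follows. ∎

We can now state the algorithm. For a bucket $B$ and a proper $k$-local domain $\mathcal E$, let $q_B^{\mathcal E}$ be the weights of Lemma 5 for the sets
$$A_j(Y)=\{\tau:\ \tau(K)\in T_j^{\mathcal E}(K)\text{ for all $k$-sets }K\subseteq Y\}.$$
We also use Laplace's rule. Suppose $B$ has occurred as a final bucket $u$ times before, $u_\tau$ of them with ranking $\tau$. Then put $q_B^*(\tau)=(u_\tau+1)/(u+|B|!)$.

> **Algorithm 2: TolerantElicit($k$)**
>
> For each arriving voter:
>
> 1. For all $j$ and $K$, choose a ranking $F_j(K)\notin T_j^{\mathcal U_k}(K)$.
> 2. Apply Lemma 3 to $\mathcal C$, then to each resulting bucket, and then once more to each resulting bucket.
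> 3. Sort each final bucket $B$ by Lemma 1, using the average of $q_B^*$ and all the $q_B^{\mathcal E}$.
> 4. Update the tables and the counts.

**Theorem 1.** *For fixed $k$, Algorithm 2 elicits every profile $\mathcal P$ in polynomial time under sequential access. For every proper $k$-local domain $\mathcal D$, its number of queries is at most*
$$n\log s_{\mathcal D}(m)+O\big(mn+\Delta_{\mathcal D}(\mathcal P)+m^k\log m\big).$$

*Proof.* Steps 2 and 3 return correct answers whatever the tables contain. Final buckets have size at most $g=\lceil b(b(b(m)))\rceil$, which is $(\log\log\log m)^{O(1)}$ for large $m$. The weights can be computed by trying all rankings and level assignments, and there are only $g!(J+1)^g=m^{o(1)}$ of these. So the running time is polynomial.

For voter $t$, a $j$-spread set with $\pi_t(K)=F_j(K)$ is a violation of $T_j^{\mathcal U_k}$. So Lemma 3 applies with $Z=Z_t^{\mathcal U_k}$. The buckets of each round are disjoint, so step 2 costs $O(m+\|Z_t^{\mathcal U_k}\|)$. Since $\mathcal D\subseteq\mathcal U_k$, we have $\Delta_{\mathcal U_k}\le\Delta_{\mathcal D}$. By Lemma 4, the total cost of step 2 is
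$$O\big(mn+\Delta_{\mathcal D}(\mathcal P)+m^k\log m\big).\tag{4}$$

For step 3, consider the sets $A_j(Y)$ for $\mathcal E=\mathcal D$. If $|Y|\ge k$, locality shows that $A_j(Y)$ is empty or belongs to $\mathcal D$. If $|Y|<k$, it has at most $k^{|Y|}$ members. So Lemma 5 applies with $\beta=\beta_{\mathcal D}(m)+\log k$ and $Z=Z_t^{\mathcal D}$.

Averaging a constant number of weight functions adds $O(1)$ queries per bucket. Step 3 therefore costs voter $t$ at most $m\beta_{\mathcal D}(m)+O(m+\|Z_t^{\mathcal D}\|)$ queries. Sum over $t$ and apply Lemmas 4 and 6. ∎

The same algorithm handles domains that have no finite description.

**Theorem 2.** *For every domain $\mathcal D\subseteq\mathcal U_k$, local or not, the number of queries made by Algorithm 2 on any profile $\mathcal P$ is at most*
$$mn\,\beta_{\mathcal D}(m)+O\big(mn+\Delta_{\mathcal D}(\mathcal P)+m^{\log\log m}\big).$$
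*It is also $O(mn\,\alpha(m)^k+\Delta_{\mathcal D}(\mathcal P)+m^k\log m)$.*

*Proof.* The second bound is Theorem 1 for $\mathcal U_k$, combined with Fact 1.

For the first bound, (4) still bounds step 2. Define $\Gamma$ and $N_t$ for $\mathcal D$ as in the proof of Lemma 4. Let $q_B$ be the weights of Lemma 5 for $A_j(Y)=\Gamma(Y)$. They do not depend on the voter. By (1), (2) and Lemma 5, the sum of $\log(1/q_B(\pi_t(B)))$ over all voters and their final buckets is at most $mn\beta_{\mathcal D}(m)+O(mn+\Delta_{\mathcal D}(\mathcal P))$.

Suppose $B$ occurs $u$ times in all, $u_\tau$ of them with ranking $\tau$, and let $c=|B|!$. The product of the weights that Laplace's rule gives to the observed rankings is
$$\binom{u+c-1}{c-1}^{-1}\frac{\prod_\tau u_\tau!}{u!}\ \ge\ 2^{-u-c}\prod_\tau q_B(\tau)^{u_\tau}.\tag{5}$$
The inequality holds because a multinomial probability is at most 1.

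So using $q_B^*$ in place of $q_B$ adds at most $mn+\sum_{|B|\le g}|B|!\le mn+2m^g$ queries. For large $m$, both $m^g$ and $m^k\log m$ are at most $m^{\log\log m}$. ∎

We next show that the three main terms of Theorem 1 are necessary. The argument for the term $mn$ follows [DM16].

**Theorem 3.** *Let $\mathcal D$ be any domain and let $1\le\Delta\le mn\log m$. Eliciting all profiles with $\Delta_{\mathcal D}(\mathcal P)\le\Delta$ requires $\Omega(n\log s_{\mathcal D}(m)+mn+\Delta)$ queries in the worst case.*

*Proof.* Different profiles must produce different sequences of answers. There are at least $s_{\mathcal D}(m)^n$ profiles at distance 0, which gives the first term.

On a unanimous profile, every voter must be asked about all $m-1$ adjacent pairs. Otherwise, swapping an unasked pair gives an indistinguishable profile at distance at most 1. This gives the second term, and also the third when $\Delta\le mn$.

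For $\Delta>mn$, let $w=\lfloor2^{\Delta/(mn)}\rfloor$, so $2\le w\le m$. Fix $\lfloor m/w\rfloor$ disjoint blocks of $w$ consecutive candidates in one ranking, and let every voter permute each block freely. Radius $w-1$ explains these votes at total cost $mn\log w\le\Delta$. There are $(w!)^{n\lfloor m/w\rfloor}$ such profiles, so $\Omega(mn\log w)=\Omega(\Delta)$ queries are needed. ∎

Theorems 1 and 3 match when $n\ge m^{k-1}\log m$. Some condition of this kind is unavoidable, because the structure may be of no use in smaller electorates.

**Theorem 4.** *Fix $k\ge3$ and $0<\varepsilon<1$. If $n\le m^{k-2-\varepsilon}$, eliciting profiles in $\mathcal U_k$ requires $\Omega(mn\log m)$ queries, where the constant depends on $k$ and $\varepsilon$.*

*Proof.* Assume $m$ is large. Let
$$p=k-2,\qquad Q=\lceil n^{1/p}\rceil,\qquad w=\big\lfloor(m/(2pQ))^{1/(p+1)}\big\rfloor,\qquad H=\lfloor m/w\rfloor.$$
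Then $\log w=\Omega(\log m)$ and $pQw^p\le H/2$.

The candidates are the pairs $(i,c)$ with $1\le i\le w$ and $1\le c\le H$. Any spare candidates go last in a fixed order. The voters are distinct points $v\in\{1,\dots,Q\}^p$. Voter $v$ ranks candidates by the utility
$$u_v(i,c)=c+\sum_{e=1}^pv_ei^e$$
and breaks ties arbitrarily. Each integer in $(H/2,H]$ is the utility of exactly $w$ candidates. So there are at least $(w!)^{nH/2}=2^{\Omega(mn\log m)}$ such profiles. It remains to show that all of them lie in $\mathcal U_k$.

Take $k$ candidates. If one is spare, or two share their first coordinate, then some pair is always ordered the same way. Otherwise, by Vandermonde's determinant, their vectors $(1,i,\dots,i^p)$ have a linear dependence whose coefficients $\mu_x$ are all nonzero. Thus $\sum_x\mu_x=0$, and $\gamma=\sum_x\mu_xu_v(x)$ does not depend on $v$.

If a voter ranks all candidates with $\mu_x>0$ above all those with $\mu_x<0$, then $\gamma\ge0$, with equality only if her $k$ utilities coincide. The opposite arrangement gives $\gamma\le0$, with the same equality case. If both arrangements occur, two distinct voters $v,v'$ each tie all $k$ candidates. The polynomial $\sum_e(v_e-v'_e)i^e$ then takes one value at $p+2$ points. This forces $v=v'$, a contradiction. ∎

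### 3.3 Nearly Single Crossing and Other Classical Domains

A profile has *width* $w$ with respect to $\mathcal D$ if the candidates can be split into clusters of size at most $w$, each consecutive in every vote, whose contraction gives a profile in $\mathcal D$. Deleting $z$ candidates *separately in each vote* means that, for some profile $(\sigma_t)$ in $\mathcal D$, each $\pi_t$ agrees with $\sigma_t$ outside its own set of $z$ candidates.

**Corollary 1.** *The bounds of Table 1 hold for every domain $\mathcal D\subseteq\mathcal U_3$ when $n\ge m^2\log m$. Algorithm 2 with $k=3$ attains all of them.*

*Proof.* By Theorem 1 and Fact 1, the algorithm makes $O(mn+\Delta_{\mathcal U_3}(\mathcal P)+m^3\log m)$ queries, and the last term is $O(mn)$. We bound the distance in each case.

- **Voter deletion.** Replace the deleted votes by copies of a remaining vote (or of any ranking, if none remains), and use radius $m$ in those votes. The cost is $qm\log(m+1)$.
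- **Candidate deletion.** Give the deleted candidates radius $m$, at cost $zn\log(m+1)$. In the global version, the reference votes put them last in a fixed order, which keeps the profile in $\mathcal U_3$.
- **Swaps.** Let $\rho_t(x)$ count the inverted pairs containing $x$. Every candidate between an inverted pair is inverted with one member of the pair, so $\rho_t$ is an explanation. By concavity, the cost is at most $mn\log(1+2S/(mn))$.
- **Width.** Give each cluster a fixed internal order, which produces a profile in $\mathcal U_3$, and use radius $w-1$. The cost is $mn\log w$.

Each class contains the unanimous profiles with at most one adjacent swap, so $\Omega(mn)$ queries are needed as in Theorem 3. Starting from a unanimous profile, the two kinds of deletion allow at least $(m!)^q$ and $(m!/(m-z)!)^n\ge(m!)^{zn/m}$ profiles, respectively. The block construction of Theorem 3 gives the bound for width. With $w=\lfloor S/(mn)\rfloor$, it also gives the bound for $S\ge2mn$ swaps. ∎

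For example, suppose each vote is drawn from a Mallows distribution with fixed dispersion below 1, centred at that voter's own ranking in a hidden single crossing profile. The expected number of swaps is $O(mn)$. The expected number of queries is therefore $O(mn+m^3\log m)$, which is the bound that [DM16] prove without noise.

### 3.4 Exactly Structured Profiles

Any noise at all forces $\Omega(m)$ queries per voter. We finish by determining which domains are cheaper without noise.

Let $c_{\mathcal D}(m)$ be the upper limit, as $n\to\infty$, of the optimal worst-case number of queries per voter for profiles in $\mathcal D$. Running time is unrestricted here. Call $\mathcal D$ *rigid* if, for some $j\ge1$, no member contains two distinct rankings of $2j+1$ candidates that agree after the middle candidate of the first is deleted.

**Theorem 5.** *Every domain falls into exactly one of the following cases, in both access models and with constants depending on the domain.*

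1. *It is rigid and $s_{\mathcal D}$ is bounded. Then $c_{\mathcal D}(m)=O(1)$.*
2. *It is rigid and $s_{\mathcal D}$ is unbounded. Then $c_{\mathcal D}(m)=\Theta(\log m)$.*
3. *It is proper and not rigid. Then $c_{\mathcal D}(m)=\Theta(m+\log s_{\mathcal D}(m))$, which is at most $m\,\alpha(m)^{O(1)}$.*
4. *It is unrestricted. Then $c_{\mathcal D}(m)=\Theta(m\log m)$.*

*Proof.* Counting gives $c_{\mathcal D}(m)\ge\log s_{\mathcal D}(m)$. For an upper bound, apply Lemma 1 with Laplace's rule and $B=\mathcal C$. Comparing in (5) with the uniform weights on the votes of the profile gives $c_{\mathcal D}(m)\le\log s_{\mathcal D}(m)+2m+1$.

Suppose $\mathcal D$ is not rigid. Take a witnessing pair on $2m+1$ candidates. Restrict it to any $m$ consecutive candidates of the first ranking that include the middle candidate and both its neighbours. The two restrictions still differ. So for every ranking $\sigma$ and every candidate $x$ that is neither first nor last in it, moving only $x$ gives some $\sigma'\ne\sigma$ with $\{\sigma,\sigma'\}\in\mathcal D$. On a unanimous profile, every voter must therefore be asked about every such $x$. This gives $c_{\mathcal D}(m)\ge(m-2)/2$. Cases 3 and 4 follow, using Fact 1.

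Now let $\mathcal D$ be rigid with parameter $j$, and let $m\ge2j$.

*Claim.* If $\sigma,\sigma'\in\Gamma\in\mathcal D$ both rank $a_1\succ\dots\succ a_j\succ b_1\succ\dots\succ b_j$, then they have the same candidates between $a_j$ and $b_1$, in the same order.

For a candidate $x$ between $a_j$ and $b_1$ in either ranking, apply rigidity to $a_1,\dots,a_j,x,b_1,\dots,b_j$. For two such candidates $x\succ y$, apply it to $a_1,\dots,a_j,x,y,b_1,\dots,b_{j-1}$. This proves the claim.

It follows that a member of $\Gamma$ equals $\sigma$ as soon as it orders the top $j$ and bottom $j$ candidates of $\sigma$ as $\sigma$ does. This can be checked with $2j-1$ queries. It also follows that $s_{\mathcal D}(m)\le m^{2j}$.

Next, if $|\Gamma|\ge2$, some pair of candidates is ordered each way by at least a $1/(4j)$ fraction of $\Gamma$. Suppose not. Then the majority relation is transitive, because any three of its comparisons hold in a common member. Let the $a_i$ and the $b_i$ be its top $j$ and bottom $j$ candidates. More than half of $\Gamma$ orders these as the majority does. For every other candidate $x$, some such member places $x$ between $a_j$ and $b_1$, since this imposes only $2j$ majority comparisons. By the claim, all these members are equal. This contradicts $|\Gamma|\ge2$.

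We can therefore use the lookup scheme of [DM16]. Balanced pairs narrow the earlier distinct votes to one with $O(\log s_{\mathcal D}(m))$ queries, and $2j-1$ more queries check the match. At most $s_{\mathcal D}(m)$ votes are sorted from scratch. Hence $c_{\mathcal D}(m)=O(1+\log s_{\mathcal D}(m))$.

Finally, suppose $s_{\mathcal D}$ is unbounded, and take a member with more than $m!$ rankings. Starting from the empty set of candidates, repeatedly add a pair that separates two rankings which agree so far. After $\lfloor m/2\rfloor$ steps there are more than $\lfloor m/2\rfloor$ restrictions to at most $m$ candidates. Thus $\log s_{\mathcal D}(m)=\Theta(\log m)$. ∎

All four cases occur. Examples are a ranking together with its reverse, the cyclic shifts of a ranking, the single crossing domain, and the unrestricted domain. The inverse Ackermann factor cannot be dropped, since $c_{\mathcal U_4}(m)=\Theta(m\log\alpha(m))$.

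## 4 Conclusions and Future Work

For every proper domain with finitely many forbidden configurations, a polynomially large electorate can be elicited efficiently at a cost that grows optimally with its blur distance from the domain. The algorithm never recognizes the domain and never computes a nearest structured profile.

Three questions remain open. First, Theorems 1 and 4 place the exponent of the number of voters needed for $\mathcal U_k$ between $k-2$ and $k-1$, and we do not know its value. Second, we do not know whether the term $m^{\log\log m}$ in Theorem 2 can be made polynomial. Third, it would be useful to have an algorithm for $k=3$ with constants small enough for real elections.
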